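# Error floors of massively parallel probe storage channels at finite symbol pitch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hambrey, Parnell and Zaboronski showed that global positioning jitter forces an error floor on every non-interleaved code for a large probe array, with an exponent independent of the code rate. Their model neglects inter-symbol interference. We keep their Gaussian pulse, let neighbouring pulses add linearly, and take the jitter to be Gaussian and independent in time. We study the best sector error rate as first the array size tends to infinity and then the noise strength $\sigma$ tends to zero.

For read jitter along a track, we find the logarithmic asymptotics at every rate other than $3/4$, uniformly over all pitches not smaller than the pulse width. At any fixed such pitch there is no floor: the error rate is $\exp(-(K+o(1))\ln^{3/2}(1/\sigma))$ with an explicit $K$. For weak jitter, $K$ jumps at rate $3/4$. Write jitter does produce a floor. Away from a sequence of threshold rates, its exponent is an integer determined by the rate alone.

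For read jitter in two dimensions, the optimal decay is $\exp(-\Theta(\ln^2(1/\sigma)))$. Small perturbations of the square lattice attain it, but no code of positive rate attains it on the square lattice itself.

## I. Introduction

A probe storage device, such as IBM's Millipede [2], records data with a few thousand nanometre-scale tips mounted on a common frame. One positioning error therefore displaces all the tips at once. Hambrey, Parnell and Zaboronski [1] called this *global jitter* and worked out its consequences for coding. They considered a Gaussian pulse of width $W$, Gaussian jitter of strength $\sigma_J$ and additive noise of strength $\sigma$. For large arrays, they showed that the best non-interleaved code has sector error rate

$$\Pr(SE)=\sigma^{\gamma+o(1)},\qquad \gamma=\frac{W^2}{2\sigma_J^2}.\tag{1}$$

Such a power law is called an error floor. Since its exponent is the same at all rates, they concluded that one must either improve the positioning or interleave deeply.

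The model of [1] takes the symbol pitch to be so large that neighbouring symbols play no part. However, the displacements responsible for (1) have size $W\sqrt{\ln(1/\sigma)}$, which eventually exceeds any pitch. We ask how far (1) can be improved when the decoder uses the neighbouring outputs, which a sequential scan produces anyway. At finite pitch, reading errors and writing errors have to be treated separately. With linear superposition of pulses and independent Gaussian jitter, we obtain three answers.

1. **Read jitter on a track.** For all pitches at least $W$ and all rates $R\ne3/4$, we prove matching bounds on $\ln\Pr(SE)$. They reduce to (1) at very large pitch. At fixed pitch, non-interleaved codes have no floor, and interleaving over a fixed number of consecutive sites does not improve the leading term.

2. **Write jitter on a track.** There is a floor, but its exponent does not involve the jitter strength. It is $1$ for $R>3/4$, it is $2$ for $0.604\le R<3/4$, and it grows without bound as $R\to0$.

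3. **Read jitter in the plane.** The order of decay depends on the arithmetic of the layout, and the square lattice is suboptimal at every positive rate.

The closest earlier work is [1], from which we take the use of the law of large numbers to estimate jitter and of Fano's inequality conditional on jitter. The latter is the outage argument of fading theory [3]. Work on timing and writing errors in other recording channels, such as [4], [5], concerns information rates. We know of no earlier error asymptotics for the present channel. We also use Forney's error patterns [6] and the adder channel of Chang and Weldon [7]. One of our failure events is a hole in a perturbed lattice, whose probability is a standard calculation; see [8] for a deeper analogue. The planar counterexample adapts Erdős's use of circles rich in lattice points [9]. That arithmetically special gains can be worse than generic ones is known for interference channels [10].

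Section II defines the channel. Sections III and IV reduce upper and lower bounds on the error rate to geometric questions. Sections V, VI and VII answer these questions in the three settings above, and Section VIII concludes. Two technical estimates are derived in the Appendices.

## II. Channel Model

We measure length in units of $W$, so that the pulse is $p(x)=e^{-|x|^2}$. Probe $i$ stores the bit $a_s^{(i)}\in\{0,1\}$ at site $s$, located at $Y_s$. Read $t$ is taken at position $X_t$ and returns

$$r_t^{(i)}=\sum_s a_s^{(i)}p(X_t-Y_s)+\sigma n_t^{(i)},\qquad i=1,\dots,N,\tag{2}$$

where the $n_t^{(i)}$ are independent standard Gaussians. The positions are common to all probes. Let $T$ be the pitch. The read errors $J_t$ are independent, and each of their coordinates independently has density $\sqrt{\gamma/\pi}\,e^{-\gamma x^2}$. We consider three settings.

- *Read jitter on a track:* $s,t\in\mathbb Z$, $Y_s=sT$ and $X_t=tT+J_t$.
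- *Write jitter on a track:* the same, except that $Y_s=sT+\xi_s$. The $\xi_s$ are i.i.d. centred Gaussians of positive variance, independent of the $J_t$.
- *Read jitter in the plane:* $s,t\in\mathbb Z^2$ and $X_t=Y_t+J_t$. The *layout* $(Y_s)$ is deterministic and satisfies $|Y_s-Ts|\le T/4$.

Keeping only the term $s=t$ in (2) gives, on a track, the channel of [1].

A non-interleaved code of rate $R\in(0,1)$ assigns to each site a list of $\lceil2^{NR}\rceil$ words of length $N$. Each site stores one sector, and the messages are independent and uniform. The decoder may use all outputs but is not told the jitter. Let $P_N$ be the infimum, over codes and decoders, of the error probability of the worst sector. We write $\Pr(SE)$ for any limit point of $P_N$ as $N\to\infty$ at fixed $\sigma$.

Put

$$\rho=\sqrt{\ln(1/\sigma)},\qquad \epsilon=e^{-(\rho-1)^2}=\sigma e^{2\rho-1}.\tag{3}$$

A pulse falls to the noise level at distance $\rho$. Throughout, $\sigma$ is sufficiently small, $c$ and $C$ are positive constants independent of $\sigma$, and $x_+=\max(x,0)$.

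Let $h_k$ be the entropy in bits of the sum of $k$ independent fair bits, so $h_1=1$ and $h_2=3/2$. We use two classical facts.

**(F1)** A sum of $k$ independent bits, with any biases, has entropy at most $h_k$ [11].

**(F2)** The size of a union of $m$ antichains in $\{0,1\}^k$ is at most the sum of the $m$ largest binomial coefficients [12]. By majorisation, any partition of $\{0,1\}^k$ into antichains has entropy at least $h_k$ under the uniform distribution.

## III. A decoder for the finite pitch channel

A *pattern* is a sequence $\omega=(\omega_s)$ with entries in $\{0,\pm1\}$, that is, a possible difference between two data sequences of one probe. Its signal is

$$F_\omega(x)=\sum_s\omega_s\,p(x-Y_s).$$

Fix a set $\mathcal T$ of at most $\rho^3$ reads and a finite set $V\ni0$ of sites. Call $\omega$ *blind* if $|F_\omega(X_t)|\le\epsilon$ for all $t\in\mathcal T$.

A blind pattern need not cause an error. If the outputs still determine a positive combination of a few bits, the corresponding sectors can be decoded jointly, as on an adder channel. We therefore call the positions *$k$-resolving* for site $0$ if the following holds:

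> For every $U$ with $0\in U\subset V$ there is a nonzero vector $\lambda\ge0$, supported on at most $k$ sites of $U$, such that $\sum_s\lambda_s\omega_s=0$ for every blind $\omega$ vanishing on $V\setminus U$.

For other sites, translate $\mathcal T$ and $V$. If no blind pattern has $\omega_0\ne0$, the positions are 1-resolving.

**Lemma 1.** *If $h_j>jR$ for $1\le j\le k$, and $\sigma<\sigma_0(R,k)$, then*

$$\Pr(SE)\le\sup_s\Pr(\text{the positions are not $k$-resolving for site } s).$$

*Proof.* We describe the decoding of sector $0$.

*Estimating the gains.* For each residue class of sites modulo $\lfloor N^{1/16}\rfloor$, reserve $\lceil\sqrt N\rceil$ probes to store the indicator of that class. For $s$ in the period cell centred at $0$, let $\hat g_{ts}$ be the mean output of the corresponding probes at read $t$. For other $s$ put $\hat g_{ts}=0$. Then

$$\sum_s|\hat g_{ts}-p(X_t-Y_s)|\longrightarrow0\quad\text{in probability}.$$

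Indeed, the noise contributes $O(N^{1/8-1/4})$ in mean, and the remainder is at most twice the tail of a convergent series. The convergence is uniform in the sector being decoded. We may thus assume that this sum is at most $\epsilon/12$ for all $t\in\mathcal T$.

*Code and decoder.* On the other $N'=N-o(N)$ probes use uniformly random codebooks. Repeat them with a fixed period greater than the diameter of $V$, and choose them independently within a period. An assignment of messages to sites *fits* probe $i$ if

$$\Big|r_t^{(i)}-\sum_s\hat g_{ts}a_s^{(i)}\Big|\le\epsilon/3\quad\text{for all }t\in\mathcal T.$$

The decoder selects any assignment that fits at least $(1-\eta)N'$ probes, where $\eta>0$ is chosen below. By (3), for small $\sigma$ the probability that a given probe has a noise sample in $\mathcal T$ of modulus above $\epsilon/4$ is less than $\eta/2$. Hence the true assignment qualifies with probability tending to one.

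*Errors.* Suppose the positions are $k$-resolving and the selected assignment is wrong at $0$. Let $U$ be the set of sites in $V$ at which it is wrong. On at least $(1-2\eta)N'$ probes, the difference of the two assignments is a blind pattern vanishing on $V\setminus U$. So there are $j\le k$ sites of $V$, a wrong message at each of them, and positive weights $\lambda_s$, such that the true and wrong values of $\sum_s\lambda_sa_s^{(i)}$ agree on that many probes.

The level sets of this weighted sum partition $\{0,1\}^j$ into antichains. Fix the sites and the partition, for which there are finitely many choices. Let $q(a)\ge2^{-j}$ be the fraction of the cube lying in the class of $a$. By (F2) and the law of large numbers, the true codewords satisfy $\prod_iq(a^{(i)})\le2^{-N'(h_j-o(1))}$ with probability tending to one. Given such codewords, the probability that the wrong messages exist is at most

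$$2^{N'(jR-h_j+H_2(2\eta)+2\eta j+o(1))},$$

where $H_2$ is the binary entropy. This tends to zero for small $\eta=\eta(R,k)$.

The event just bounded involves only codebooks and messages. Summing over one period, we can fix codebooks for which its probability tends to zero at all sites. ∎

## IV. A lower bound valid for all codes

**Lemma 2.** *Let $U$ be a finite set of sites and $\delta>0$. Let $\phi$ be a function on $\{0,1\}^U$ with $H(\phi(a))\le(R-\delta)|U|$ whenever the bits $a_s$ are independent. Let $\mathcal E$ be an event determined by the positions. Suppose that on $\mathcal E$, for all $t$ and $a$, the signal $\sum_{s\in U}a_sp(X_t-Y_s)$ is within $\Delta_t$ of a function of $\phi(a)$, $t$ and the positions, where $\sum_t\Delta_t^2\le\delta\sigma^2/4$. Then*

$$P_N\ge\tfrac\delta2\Pr(\mathcal E)\qquad\text{for all }N\ge4/\delta.$$

*Proof.* Condition on positions in $\mathcal E$. Reveal to the decoder these positions, all messages outside $U$, and $\phi(a^{(i)})$ for every probe. This gives at most $N(R-\delta)|U|$ bits about the messages in $U$. After the known part of the signal is subtracted, the capacity bound for Gaussian noise shows that the outputs add at most

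$$\frac{N\sum_t\Delta_t^2}{2\sigma^2\ln2}\le \frac{N\delta}4$$

bits. By Fano's inequality, the conditional error probabilities $\pi_s$ satisfy $\sum_{s\in U}(1+N\pi_s)\ge N\delta|U|-N\delta/4$. Their average is therefore at least $\delta/2$. Integrate over $\mathcal E$. ∎

When there is only read jitter, we can dispose of distant reads once and for all. Let $\Omega$ be a compact convex set of diameter $O(\rho)$ containing the sites of $U$. Call a read *near* if its target is within $\rho+1$ of $\Omega$.

Any other read has its target at some distance $\rho+1+d_t$ from $\Omega$. We require it to land at distance at least $\rho+1+d_t/2$, which has probability at least $1-\frac12e^{-\gamma d_t^2/4}$. Together these requirements have probability at least $e^{-O(\rho)}$.

For these reads, and for near reads that land at distance at least $\rho+1$ from $\Omega$, we approximate the signal by zero. Their contribution to $\sum_t\Delta_t^2$ is at most $\rho^{O(1)}e^{-4\rho}\sigma^2=o(\sigma^2)$. It will thus be enough to say where the near reads land.

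## V. The disappearance of the error floor for read jitter

Two mechanisms of failure suggest themselves. First, every read may miss a site by more than $\rho$. Second, each read may either miss two adjacent sites or land almost exactly halfway between them. The decoder then sees only the sum of two codewords, which is insufficient when $2R>3/2$. The logarithmic costs of these events are

$$E_1(\rho)=\gamma\sum_{t\in\mathbb Z}(\rho-|t|T)_+^2,\tag{4}$$

$$E_2(\rho)=2\sum_{t\ge0}\min\Big\{\gamma(\rho-tT)_+^2,\ \gamma\big(t+\tfrac12\big)^2T^2+\big(\rho^2-\tfrac{T^2}4\big)_+\Big\}.\tag{5}$$

We show that no other mechanism is cheaper.

**Theorem 1.** *Consider read jitter on a track. Fix $\gamma>0$ and $R\in(0,1)$ with $R\ne3/4$. As $\sigma\to0$, uniformly in $T\ge1$,*

$$-\ln\Pr(SE)=\big(1+O(1/\rho)\big)\times\begin{cases}E_1(\rho),&R<3/4,\\ \min\{E_1(\rho),E_2(\rho)\},&R>3/4.\end{cases}\tag{6}$$

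For fixed $T$, (4) and (5) are Riemann sums for $2\int_0^1\gamma(1-u)^2du$ and $2\int_0^1\min\{\gamma(1-u)^2,\gamma u^2+1\}du$, multiplied by $\rho^3/T$. Therefore

$$\Pr(SE)=\exp\Big(-(K+o(1))\ln^{3/2}\frac1\sigma\Big),\qquad
KT=\begin{cases}\dfrac\gamma6+1-\dfrac1{2\gamma},&R>\frac34\text{ and }\gamma>1,\\[2mm] \dfrac{2\gamma}3,&\text{otherwise}.\end{cases}\tag{7}$$

This is smaller than every power of $\sigma$.

At the other extreme, (6) reduces to (1) when $T\ge2\rho$. If $T=\tau\rho$ with $1\le\tau\le2$, and $R>3/4$, the floor exponent is $\min\{\gamma,\,2+(\gamma-1)\tau^2/2\}$. For $\gamma>3$, then, (1) can be too optimistic even when the interference at the nominal sampling points is far below the noise.

*Proof of Theorem 1.* Put $L=1+\rho/T$ and $\rho_0=\rho-2$. Constants in this proof depend only on $\gamma$ and $R$. Each of the sums (4) and (5) has $O(L)$ nonzero terms, and the terms with $|t|T\le\rho/2$ are at least $c\rho^2$. Hence $E_j(\rho)\ge cL\rho^2$ and $E_j(\rho)-E_j(\rho_0)=O(L\rho)$. It suffices to prove (6) with additive error $O(L\rho)$.

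*Lower bounds on the error rate.* Apply Lemma 2 with $U=\Omega=\{0\}$ and $\phi$ constant. Require each of the $O(L)$ near reads to satisfy $|X_t|\ge\rho+1$. For read $t$ this has probability at least $\exp(-\gamma(\rho-|t|T)_+^2-O(\rho))$. Thus $\Pr(SE)\ge e^{-E_1-O(L\rho)}$ at every rate.

Now let $R>3/4$. We may assume $T<2\rho$, since otherwise $E_2>E_1$. Take $U=\{0,1\}$, $\Omega=[0,T]$ and $\phi=a_0+a_1$. By (F1) we can use $\delta=R-3/4$. If $x=T/2+\zeta$ with $T|\zeta|\le\sigma e^{T^2/4-\rho}$, then

$$|p(x)-p(x-T)|=2e^{-T^2/4-\zeta^2}\sinh(T|\zeta|)\le3\sigma e^{-\rho}.$$

At such a point the signal is within $3\sigma e^{-\rho}$ of $p(x)\phi$. Require each near read to land either at such a point or at distance at least $\rho+1$ from $\Omega$. For each of the reads $-t$ and $1+t$, the logarithmic cost is at most the $t$-th minimum in (5) plus $O(\rho)$. Lemma 2 gives $\Pr(SE)\ge e^{-E_2-O(L\rho)}$.

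*Upper bound for $R<3/4$.* Take $\mathcal T=\{t:|t|T\le\rho\}$ and $V=\{s:|s|T\le2\rho\}$. We claim that a single read $x=X_t$ with $t\in\mathcal T$ and $|x|\le\rho_0$ makes the positions 2-resolving. Since $T\ge1$ and $\sum_{j\ge1}e^{-j^2}<0.387$, we have

$$\sum_{j\ge1}p(y+jT)\le0.387\,e^{-2y}p(y)\qquad(y\ge0).\tag{8}$$

Fix $U$ with $0\in U\subset V$. Among the sites not in $V\setminus U$, take the consecutive ones at positions $u\le x<v$. Let $p_+\ge p_-$ be their pulse heights at $x$. Since $0\in U$, we have $p_+\ge e^{-\rho_0^2}$. By (8) and $v-u\ge1$, all other sites not in $V\setminus U$ have total height

$$p_*\le0.387(1+e^{-2})\,p_+<0.44\,p_+.$$

The numbers $p_+-p_--p_*$ and $p_--p_*$ have sum at least $0.12p_+>2\epsilon$, so one of them exceeds $\epsilon$.

Consider the blind patterns vanishing on $V\setminus U$. If the first number exceeds $\epsilon$, they all vanish at the site of height $p_+$. If the second does, their entries at the two sites sum to zero. In either case the sites used have height above $\epsilon$. They therefore lie in $V$, and hence in $U$. This proves the claim.

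Since $\Pr(|J_t|\ge y)\le e^{-\gamma y^2}$, the probability that no such read exists is at most $e^{-E_1(\rho_0)}$. Apply Lemma 1 with $k=2$.

*Upper bound for $R>3/4$.* Take $\mathcal T=\{t:|t|\le w\}$, where $w=\lceil4\lceil\gamma\rceil\rho/T\rceil$. Appendix A shows that

$$\Pr(\text{some blind pattern has }\omega_0\ne0)\le e^{-\min\{E_1(\rho_0),E_2(\rho_0)\}+O(L\rho)}.\tag{9}$$

Apply Lemma 1 with $k=1$. ∎

Two further conclusions follow at fixed $T\ge1$.

*Interleaving.* If each sector occupies a fixed number $D$ of consecutive sites, (7) is unchanged. The upper bound follows by joining $D$ single-site codes. For the lower bound, the proof of Lemma 2 applies when $U$ is a union of sectors and only different sectors are independent. Take one sector with $\phi$ constant, or two adjacent sectors with $\phi$ the $D$ sums of bits placed symmetrically about their common boundary. The costs computed above change by $O(\rho^2)$.

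*Correlated jitter.* Suppose the read jitter is stationary and Gaussian, with spectral density bounded above and away from zero. The joint density of $O(\rho)$ consecutive errors is at most $e^{O(\rho)}$ times that of independent errors with a larger variance. Lemma 1 does not use independence of the jitter, so $\Pr(SE)\le e^{-c\rho^3}$ and there is still no floor.

## VI. The error floor due to write jitter

A misplaced read can be replaced by its neighbours. In contrast, if $k$ sites are written within $\sigma$ of one another, every read sees essentially only the sum of their codewords. This has probability of order $\sigma^{k-1}$ and is fatal when $h_k<kR$. We show that such collisions determine the exponent.

**Theorem 2.** *Consider write jitter on a track, with any fixed $T>0$ and fixed positive jitter variances. Suppose $R\in(0,1)$ is not of the form $h_k/k$. Then*

$$\Pr(SE)=\sigma^{\nu+o(1)},\qquad\nu=\min\{k:h_k<kR\}-1.$$

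The first thresholds are $h_2/2=3/4$, $h_3/3\approx0.604$ and $h_4/4\approx0.508$.

*Proof. Lower bound.* Take $U=\{0,\dots,\nu\}$ and $\phi=\sum_{s\in U}a_s$. By (F1) we can use $\delta=R-h_{\nu+1}/(\nu+1)$ in Lemma 2. The variable

$$G=\sum_t\max_{-1\le y\le2}p'(X_t-y)^2$$

has finite mean and is independent of the write jitter. Let $\mathcal E$ be the event that $G\le2\mathbb EG$, $Y_0\in[0,1]$, and $|Y_s-Y_0|\le c\sigma$ for all $s\in U$. Its probability is at least a constant times $\sigma^\nu$. On $\mathcal E$, approximating the signal by $p(X_t-Y_0)\phi$ gives $\sum_t\Delta_t^2\le(\nu c\sigma)^2G$. Lemma 2 applies when $c$ is small.

*Upper bound.* Take $V=\{|s|\le\rho^{1.2}\}$ and $\mathcal T=\{|t|\le\rho^{1.3}\}$. We may assume the following:

(i) $|\xi_s|\le\rho^{1.1}+|s|T/2$ for all $s$, and $|J_t|\le\rho^{1.1}$ for all $t\in\mathcal T$.

(ii) Every interval of length $\rho^{0.9}$ in $[-\rho^{1.25},\rho^{1.25}]$ contains some $X_t$ with $t\in\mathcal T$.

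Condition (i) fails with probability at most $e^{-c\rho^{2.2}}$. If (ii) fails, some cell of a grid of mesh $\rho^{0.9}/2$ is empty, so $c\rho^{0.9}$ specified reads have each moved by at least $c\rho^{0.9}$. This has probability at most $e^{-c\rho^{2.7}}$. Both bounds are smaller than every power of $\sigma$.

Let $\mathcal L$ be the linear span of the restrictions to $V$ of blind patterns.

*Step 1: with (i) and (ii), the event $\dim\mathcal L\ge\nu$ has probability at most $\sigma^{\nu-o(1)}$.* On this event there are $\nu$ blind patterns and a set $V'\subset V$ of $\nu$ sites on which they form an invertible matrix. By (i), truncating the patterns to $|s|\le\rho^{1.4}$ changes their signals at the reads by less than $\epsilon$. There are $e^{O(\rho^{1.4})}=\sigma^{-o(1)}$ choices of $V'$ and of the truncated patterns.

Fix one choice. Condition on the reads, which we take to satisfy (ii), and on $Y_s$ for $s\notin V'$. The inverse matrix has entries at most $\nu!$ in modulus. Hence

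$$|p(X_t-Y_s)-c_{st}|\le C\epsilon\qquad(s\in V',\ t\in\mathcal T),$$

where the $c_{st}$ are determined by the conditioning.

By (i), $Y_s$ lies in one of $O(\rho^{1.2})$ unit intervals. For each of these, (ii) supplies a read whose distance from all its points is between $1$ and $\rho^{0.9}+2$. On that interval $y\mapsto p(X_t-y)$ is monotone, with slope at least $\sigma^{o(1)}$ in modulus. So each $Y_s$, $s\in V'$, is confined to a fixed set of measure at most $\sigma^{1-o(1)}$. These $\nu$ variables are independent with bounded densities, which proves Step 1.

*Step 2: if (i) and (ii) hold and $\dim\mathcal L<\nu$, the positions are $\nu$-resolving.* Fix $U$. Among the blind patterns vanishing on $V\setminus U$, choose $\omega^1,\dots,\omega^m$, with $m<\nu$, whose restrictions to $V$ span those of all the others. For $s\in U$ put $v_s=(\omega_s^1,\dots,\omega_s^m)$. If the convex hull of the $v_s$ contains the origin, Carathéodory's theorem gives the required $\lambda$, supported on at most $m+1\le\nu$ sites.

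Otherwise there is a vector $\mu$ with $\langle\mu,v_s\rangle\ge1$ for all $s\in U$. Its norm can be bounded in terms of $\nu$, because $\{0,\pm1\}^m$ has finitely many subsets. The bounded sequence $f=\sum_j\mu_j\omega^j$ is nonnegative on $V$, has $f_0\ge1$, and satisfies $F_f(X_t)=O(\epsilon)$ for $t\in\mathcal T$. But (ii) gives a read within $\rho^{0.9}$ of $Y_0$, and by (i) the sites outside $V$ contribute $O(\epsilon)$ there. At that read $F_f(X_t)\ge e^{-\rho^{1.8}}-O(\epsilon)$, a contradiction.

Since $h_j>jR$ for $j\le\nu$, Lemma 1 completes the proof. ∎

## VII. On good layouts for two-dimensional fields

In the plane, about $\rho^2$ reads see each site, and removing one typically costs about $\rho^2$. This suggests an error rate of $e^{-\Theta(\rho^4)}$. On the square lattice, however, a read at a lattice point gives equal weight to all sites on a circle about that point, and some circles contain many sites. This leads to a much more likely failure.

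**Theorem 3.** *Consider read jitter in the plane. Fix $T>0$, $\gamma>0$ and $R\in(0,1)$.*

*(a) For every layout, $\Pr(SE)\ge\exp(-C\rho^4)$.*

*(b) Fix $0<\theta\le T/4$. For every sufficiently small $\sigma$ there is a periodic layout, depending on $\sigma$, with $|Y_s-Ts|\le\theta$ and $\Pr(SE)\le\exp(-c\rho^4)$.*

*(c) For the square lattice $Y_s=Ts$, we have $\Pr(SE)\ge\exp(-\rho^{\,4-c/\ln\ln\rho})$.*

*Proof of (a).* Apply Lemma 2 to a single site with $\phi$ constant. Each of the $O(\rho^2)$ near reads lands at distance at least $\rho+1$ with probability at least $e^{-O(\rho^2)}$.

*Proof of (b).* Appendix B gives an integer $k=k(T)$ and a layout with the following property. Put $\rho_1=\rho/\sqrt{40k}$. For every site $o$ and every pattern with $\omega_o\ne0$,

$$\max_{0\le j<k}|\partial_1^jF_\omega(x)|\ge e^{-9\rho_1^2}\qquad\text{whenever }|x-To|\le\rho_1.\tag{10}$$

Here $\partial_1$ is the derivative in the first coordinate. The estimates below are uniform in $o$, so we take $o=0$.

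All derivatives of $F_\omega$ of order at most $k$ are bounded by a constant. Cover the disc $|x|\le\rho_1$ by squares of side $ce^{-9\rho_1^2}$. On each square, one of the derivatives in (10) has modulus at least $\frac12e^{-9\rho_1^2}$ throughout. If it is the one of order zero, then $|F_\omega|>2\epsilon$ on the square.

On the other squares we use the sublevel set estimate [13]: if $j\ge1$ and $|f^{(j)}|\ge\mu$ on an interval, then $\{|f|\le\alpha\}$ has measure at most $C_j(\alpha/\mu)^{1/j}$ in that interval. Apply this to horizontal segments. The part of the disc on which $|F_\omega|\le2\epsilon$ has area at most

$$C\rho_1^2\,e^{9\rho_1^2}\big(\epsilon e^{9\rho_1^2}\big)^{1/k}\le e^{-\rho_1^2},$$

since $\epsilon^{1/k}=e^{-40\rho_1^2+O(\rho)}$.

Let $\mathcal T=\{t:|Tt|\le\rho_1/2\}$, which contains at least $c\rho^2$ reads. Truncating a pattern to $|Ts|\le3\rho$ changes its signal in the disc by less than $\epsilon$, and leaves $e^{O(\rho^2)}$ possibilities. For a fixed truncation $\omega$ to come from a blind pattern, each read must either leave the disc or land in the small set above. These events are independent, and each has probability at most $e^{-c\rho^2}$. Thus a blind pattern with $\omega_0\ne0$ exists with probability at most $e^{O(\rho^2)-c\rho^4}$. Apply Lemma 1 with $k=1$.

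*Proof of (c).* Let $Q$ be the product of the first $j$ primes congruent to $1$ modulo $4$, with $j$ maximal subject to $Q\le\sqrt\rho$. The prime number theorem for progressions gives $j=\Theta(\ln\rho/\ln\ln\rho)$. Put

$$\Lambda=(9/5)^j,\qquad m=\lfloor\Lambda^{1/6}\rfloor=\rho^{\Theta(1/\ln\ln\rho)},\qquad b=Q\lceil\rho/Q\rceil,$$

$$U=\{s\in\mathbb Z^2\cap[0,b)^2:\ Q\text{ divides }|s|^2\},\qquad\Omega=[0,bT]^2.$$

For a prime $q\equiv1\pmod4$, the congruence $x^2+y^2\equiv0\pmod q$ has $2q-1\ge9q/5$ solutions. By the Chinese remainder theorem, $|U|\ge\Lambda\rho^2/Q$.

Let $\ell=Q\lceil\rho/(mQ)\rceil$, which lies between $\rho/m$ and $2\rho/m$. Assign to each near read $t$ a nearest point $z\in\ell\mathbb Z^2$, called its centre. Only $O(m^2)$ centres occur. Require that

$$X_t=Tz+\zeta,\qquad|\zeta|\le e^{-\rho^2/m}.$$

Each requirement has probability at least $e^{-O(\rho^2/m)}$, so all of them hold with probability at least $e^{-O(\rho^4/m)}$.

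For such a read and for $s\in U$,

$$p(X_t-Ts)=e^{-|\zeta|^2}\,e^{-T^2|s-z|^2}\,e^{2T\langle\zeta,\,s-z\rangle}.$$

Replace the last factor by its Taylor polynomial of degree $2m-1$. The error is at most $(C\rho e^{-\rho^2/m})^{2m}=\sigma^{2-o(1)}$. Hence, up to $\Delta_t=\sigma^{2-o(1)}$, the signal from $U$ is determined by the positions and the integers

$$\sum_{s\in U:\ |s-z|^2=v}a_s\,(s_1-z_1)^{\alpha_1}(s_2-z_2)^{\alpha_2},\qquad\alpha_1+\alpha_2<2m.$$

Let $\phi(a)$ be the list of these integers over all centres $z$, all $v$ and all $\alpha$.

Both coordinates of each centre are divisible by $Q$. Therefore $|s-z|^2$ is divisible by $Q$ for all $s\in U$, and only $O(\rho^2/Q)$ values of $v$ occur. There are $O(m^2)$ centres and $O(m^2)$ exponents, and each integer takes $O(m\ln\rho)$ bits. Thus

$$H(\phi(a))=O\big(m^5\rho^2\ln\rho/Q\big)=o(|U|).$$

Lemma 2 with $\delta=R/2$ gives $\Pr(SE)\ge e^{-O(\rho^4/m)}$. ∎

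## VIII. Conclusion

At finite pitch, the rate-independent floor of [1] gives way to quite different laws for reading and writing errors. On a track of fixed pitch at least $W$, read jitter causes no floor. Non-interleaved codes attain the optimal decay (7) using $O(\sqrt{\ln(1/\sigma)})$ neighbouring outputs. Write jitter causes a floor whose exponent can be made arbitrarily large by lowering the rate. Above rate $3/4$ that exponent equals one, however small the positive jitter variance. In the plane, the square lattice misses the optimal order of $-\ln\Pr(SE)$ by an unbounded factor.

These results are asymptotic. They rely on linear superposition and on the Gaussian form of pulse and jitter far into their tails, and the codes are random. We have not treated the threshold rates, or Theorem 1 for pitches below the pulse width. For the square lattice we have proved only a lower bound on the error rate, and its true order remains open.

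## Appendix A. The derivation of bound (9)

Truncate patterns to $|s|\le w+3\rho/T$, leaving $e^{O(L)}$ possibilities. At a read in $\mathcal T$ with $|J_t|\le\rho$, truncation changes the signal by less than $\epsilon$. By independence, it suffices to fix a finitely supported $\omega$ with $\omega_0\ne0$ and bound $\prod_{|t|\le w}\pi_t$, where

$$\pi_t=\Pr\big(|J_t|>\rho\ \text{ or }\ |F_\omega(X_t)|\le2\epsilon\big).$$

Let $S=\{sT:\omega_s\ne0\}$ and $d(x)=\operatorname{dist}(x,S)$. A *midpoint* will mean the midpoint of two consecutive points of $S$.

*Where the signal is small.* We claim that $\{|F_\omega|\le2\epsilon\}$ is covered by $\{d\ge\rho_0\}$ together with one set $I_m\subset[m-1,m+1]$ for each midpoint $m$, of measure

$$|I_m|\le30\exp\big(-(\rho_0^2-d(m)^2)_+\big).\tag{11}$$

Suppose $d(x)<\rho_0$, so that $e^{-d(x)^2}>6\epsilon$. Outside the convex hull of $S$, (8) gives $|F_\omega(x)|\ge0.613e^{-d(x)^2}>2\epsilon$. Between consecutive points $u<v$ of $S$, collect the terms on each side to write

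$$F_\omega(x)=\pm p(x-u)A(x)\pm p(x-v)B(x).$$

By (8), $|A-1|$ and $|B-1|$ are at most $0.387$. If the two signs agree, then again $|F_\omega(x)|>2\epsilon$.

If the signs differ, let $m=(u+v)/2$. The logarithm of the ratio of the moduli of the two terms is

$$\psi(x)=2(v-u)(x-m)+\ln\frac{B(x)}{A(x)}.$$

Thus

$$|F_\omega(x)|\ge0.613\,e^{-d(x)^2}\big(1-e^{-|\psi(x)|}\big)\ge\tfrac13e^{-d(x)^2}\min\{1,|\psi(x)|\}.$$

So $|F_\omega(x)|\le2\epsilon$ forces both $|\psi(x)|<1$ and $|\psi(x)|\le6\epsilon e^{d(m)^2}$. Since $|\ln(B/A)|<1$, the first inequality gives $|x-m|\le1$.

For $T\ge1$ we have $\sum_{j\ge1}2jTe^{-j^2T^2}<0.81$. Termwise differentiation gives $|A'|\le0.81e^{-2(x-u)}$ and $|B'|\le0.81e^{-2(v-x)}$. Therefore, on all of $[u,v]$,

$$\psi'\ge2-\frac{0.81}{0.613}(1+e^{-2})>0.4.$$

The exceptional set in $[u,v]$ thus has measure at most $\min\{2,\,30\epsilon e^{d(m)^2}\}$. This proves (11).

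*The cost of one read.* Let $Z$ consist of all midpoints and all points with $d\ge\rho_0$. Define

$$\chi(y)=\min\Big\{\gamma\rho_0^2,\ \inf_{z\in Z}\big[\gamma(y-z)^2+(\rho_0^2-d(z)^2)_+\big]\Big\}.$$

There are $O(\rho)$ midpoints within $\rho+1$ of $tT$. The Gaussian tail bound and (11) give $\pi_t\le e^{-\chi(tT)+O(\rho)}$. It remains to prove

$$\sum_{|t|\le w}\chi(tT)\ge\min\{E_1(\rho_0),E_2(\rho_0)\}.\tag{12}$$

First, for every $u\in S$,

$$\chi(y)\ge\min(\gamma,1)\,(\rho_0-|y-u|)_+^2.\tag{13}$$

To check this, translate so that $u=0$, and note that $d(z)\le|z|$. If $|z|\ge\rho_0$, then $|y-z|\ge\rho_0-|y|$. If $|z|<\rho_0$, then $(y-z)^2+\rho_0^2-z^2\ge(\rho_0-|y|)^2$.

For $\gamma\le1$, (13) with $u=0$ proves (12). Now let $\gamma>1$. Take the maximal run of consecutive points of $S$ that contains $0$ and has all gaps smaller than $2\rho_0$. Let $u\le0\le v$ be its ends.

*Case 1: $v>wT-\rho_0$ or $u<-wT+\rho_0$.* By symmetry assume the former. For each integer $0\le j<\lceil\gamma\rceil$, the run has a point in $[4j\rho_0,(4j+2)\rho_0)$. The open $\rho_0$-neighbourhoods of these points are disjoint and lie in $[-wT,wT]$. By (13), each contributes at least $E_1(\rho_0)/\gamma$ to the sum. This proves (12).

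In the remaining cases, $[u-\rho_0,v+\rho_0]\subset[-wT,wT]$.

*Case 2: $u=v=0$.* Then $Z$ does not meet $(-\rho_0,\rho_0)$. Hence $\chi(y)\ge\gamma(\rho_0-|y|)_+^2$, and the sum is at least $E_1(\rho_0)$.

*Case 3: $u<v$.* Every $z\in Z$ satisfies either $z\le u-\rho_0$, or $z=u+\zeta$ with $\zeta\ge T/2$. Let $y=u-tT$ with $0\le tT<\rho_0$. Points of the first kind cost at least $\gamma(\rho_0-tT)^2$. Points of the second kind cost at least

$$\gamma(tT+\zeta)^2+(\rho_0^2-\zeta^2)_+.$$

Since $\gamma>1$, this is nondecreasing in $\zeta$, so it is smallest at $\zeta=T/2$. Hence $\chi(u-tT)$ is at least the $t$-th minimum in $E_2(\rho_0)$. The same holds for $\chi(v+tT)$. The two families of reads are disjoint, so the sum is at least $E_2(\rho_0)$. ∎

## Appendix B. The derivation of bound (10)

Choose the displacements $Y_s-Ts$ uniformly from $[-\theta/2,\theta/2]^2$. Take them independent within a square period of side $\lceil\rho^2\rceil$, and extend periodically. We show that (10) fails at $o=0$ with probability $O(\rho^{-5})$. Since there are $O(\rho^4)$ inequivalent sites, a suitable layout then exists.

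Let $S=\{s:|Ts|\le5\rho_1\}$. These $O(\rho^2)$ sites have independent displacements. Except with probability $O(\rho^{-5})$, their first coordinates are separated by at least $\rho^{-9}$. Condition on such first coordinates.

Write $g_s=p(x-Y_s)$, $y_s=Y_{s,1}-x_1$, and

$$M_j(x)=\sum_s\omega_s\,g_s\,y_s^j.$$

The derivatives $\partial_1^jF_\omega$ and the moments $M_j$, for $j<k$, are related by a fixed invertible triangular matrix. So failure of (10) implies

$$|M_j(x)|\le Ce^{-9\rho_1^2}\qquad(0\le j<k).\tag{14}$$

Sites outside $S$ contribute at most $e^{-16\rho_1^2+O(\rho)}$, and the $M_j$ have bounded gradients. After enlarging $C$, we may therefore take $\omega$ supported in $S$ and $x$ in a fixed $e^{-9\rho_1^2}$-net of the disc $|x|\le\rho_1$. There are at most $e^{C_T\rho_1^2}$ such pairs $(\omega,x)$, where $C_T$ depends only on $T$. Choose $k>C_T$, and fix one pair.

A Lagrange basis polynomial $q$ on at most $k$ of the nodes $y_s$ has coefficients bounded by $\rho^{O(1)}$. For such $q$, (14) gives

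$$\Big|\sum_{s\in S}\omega_s\,g_s\,q(y_s)\Big|\le\rho^{O(1)}e^{-9\rho_1^2}.\tag{15}$$

Call $s$ *heavy* if $\omega_s\ne0$ and $|x-Ts|\le2\rho_1$. Site $0$ is heavy.

If there are fewer than $k$ heavy sites, choose $q$ equal to one at $y_0$ and zero at the other heavy nodes. The left side of (15) is then at least $e^{-\rho_1^2-O(\rho)}-e^{-4\rho_1^2+O(\rho)}$, so (14) is impossible.

Otherwise choose $k$ heavy sites, and condition on the second coordinates of all other sites in $S$. Apply (15) to the $k$ basis polynomials on the chosen nodes. Each chosen $g_s$ must lie in a prescribed interval of length $\rho^{O(1)}e^{-9\rho_1^2}$. Now

$$g_s=e^{-y_s^2}e^{-(Y_{s,2}-x_2)^2}\ge e^{-4\rho_1^2-O(\rho)}.$$

Hence $(Y_{s,2}-x_2)^2$ is confined to an interval of length $e^{-5\rho_1^2+O(\rho)}$, an event of probability at most $e^{-2\rho_1^2}$. The $k$ second coordinates are independent, so (14) has probability at most $e^{-2k\rho_1^2}$. Summing over the pairs $(\omega,x)$ gives at most $e^{-k\rho_1^2}=o(\rho^{-5})$. ∎
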